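# Loss of propagation speed in the partially regularized entropy-based closure, and the optimal regularization error for a point source

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization makes entropy-based moment closures easier to solve and to approximate by convex neural networks. The known error estimates are linear in the regularization parameter γ, but assume bounded Lagrange multipliers. In this work, we show that radiation from a localized source violates this assumption, and we determine the consequences.

Consider a bounded pulse of width δ in three dimensions, without scattering. For the partially regularized closure of Schotthöfer, Laiu, Frank and Hauck, of any order and with any γ ∈ (0,1], the mean propagation speed of every entropy solution tends to zero in logarithmic time average. The kinetic speed is one, and the breakdown occurs by time $\delta\gamma^{-1/4-o(1)}$. For an arbitrary finite, differentiable, convex surrogate entropy, a weak solution either stalls in the same sense or has a first moment that is unbounded in $L^1$.

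We also find the best accuracy that γ-strongly convex penalties can attain in the position and direction of the front. For fixed order and large $T/\delta\ge1/\gamma$, the optimal error on $[\sqrt{\delta T},T]$ has order $(\gamma\log^2(T/\delta))^{1/3}$, as long as this quantity is at most one. An explicit penalty attains it.

**Keywords:** Kinetic Theory · Moment Methods · Entropy Closure · Regularization · Morawetz Inequality

## 1 Introduction

Many problems in radiation transport involve a source that is small compared with the distance its particles travel. Far from the source the particles form a narrow beam, which is expensive to resolve with discrete velocities or polynomial expansions. Point and line sources are therefore standard tests for velocity discretizations [6, 7].

The entropy-based closure, or M$_N$ method [8], can represent arbitrarily narrow beams with a fixed number of moments. The price is an optimization problem that degenerates at the boundary of the realizable set. Alldredge, Frank and Hauck [1] removed this degeneracy by a quadratic regularization with parameter γ. Alldredge, Frank and Giesselmann [2] proved convergence of the regularized solutions at rate γ, provided the M$_N$ solution is Lipschitz and stays away from the realizable boundary. They left the behavior near that boundary open.

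A second line of work replaces the entropy by a convex surrogate, such as a neural network [11, 12]. Schotthöfer, Laiu, Frank and Hauck [13] combined the two approaches through a partial regularization that is invariant under rescaling of the density. They proved that the closed system is hyperbolic and dissipates entropy. They also bounded the relative moment reconstruction error by $O(\gamma M+\gamma M^2)$ when the multiplier has norm below $M$ [13, Theorems 4 and 5]. Whether solutions keep their multipliers bounded is not addressed there.

This work determines how far these guarantees extend to solutions issuing from a bounded pulse of width δ. The order $N\ge1$ is arbitrary but fixed, and $0<\gamma\le1$.

1. For a point source without scattering, the mean speed of every entropy solution of the closure in [13] has logarithmic time average $O((\log T)^{-1/2})$. Along a set of times of logarithmic density one, the $L^1$ error of the density tends to its largest possible value (Theorem 1 and Corollary 1).
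2. For the line source, with any constant scattering rate, a similar estimate holds as δ → 0. At almost every fixed time, either the first moment is unbounded in $L^1$ or all the mass concentrates on the line (Theorem 2).
3. For every finite, differentiable, convex surrogate, a global weak solution without scattering leaves every bounded set of normalized moments. Maintaining a positive speed forces the first moment to grow at least logarithmically (Theorem 3).
4. For a point source without scattering, we prove matching upper and lower bounds for the best error attainable with γ-strongly convex penalties (Theorem 4). At a fixed small tolerance, the penalty of [13] follows the front only over distances $\delta\gamma^{-\Theta(1)}$. An optimal penalty follows it over distances $\delta\exp(\Theta(\gamma^{-1/2}))$.

The mechanism is as follows. An ansatz with a finite multiplier has a positive angular width, so it produces radial momentum at every spatial scale it crosses. The total momentum eventually exceeds what a nonnegative density can carry. The closure of [13] responds to this excess by damping its ansatz, and hence its flux, exponentially.

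The radial multiplier that we use goes back to Morawetz [10], and its use for kinetic equations to Lions and Perthame [9]. Our contribution is to combine it with a lower bound on the angular width of the ansatz and with the entropy available to the penalty. The effect differs from the instabilities of second-order closures studied by Gnedin and Katz [7], since our estimates follow from the balance laws and require neither linearization nor regularity.

## 2 Entropy-based moment closures

### 2.1 Kinetic equation and localized sources

We consider
$$\partial_tf+v\cdot\nabla_xf=\sigma(\langle f\rangle-f),\qquad x\in\mathbb R^d,\quad v\in\mathbb S^2, \tag{1}$$
where $\sigma\ge0$ is constant and $\langle\cdot\rangle$ is the average over $\mathbb S^2$. The case $d=3$ describes a point source. The case $d=2$, with $\mathbb R^2=\mathbb R^2\times\{0\}$, describes a line source. We write $r=|x|$ and $\mu=v\cdot x/r$.

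Let $m=[1,m_\#]$ be an orthonormal basis of real spherical harmonics of degree at most $N$, with $m_\#\in\mathbb R^n$. For a moment vector $u=[\rho,u_\#]$, let $j$ be its degree-one block divided by $\sqrt3$, so that $j=\langle vg\rangle$ if $u=\langle mg\rangle$. We set $j_r=j\cdot x/r$. Realizable moments satisfy $|j|\le\rho$.

**Definition 1.** Fix $K\ge1$. A *δ-pulse* is an initial datum $u^{\rm in}=\langle mf^{\rm in}\rangle$ with
$$0\le f^{\rm in}\le K\delta^{-d},\qquad \int\langle f^{\rm in}\rangle\,dx=1,\qquad \int r^2\langle f^{\rm in}\rangle\,dx\le\delta^2 .$$

Every bounded density with unit mass and finite second moment gives a δ-pulse for some δ and $K$. Isotropic Gaussians are examples. Unless stated otherwise, $c,C>0$ denote constants that depend only on $N$ and $K$.

### 2.2 Closures generated by a convex entropy

Let $G:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $\eta(s)=s\log s-s$. Following [11, 13], define for $\rho>0$
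$$h(u)=\eta(\rho)+\rho\,G(w),\qquad w=u_\#/\rho,\qquad f_u=\exp(\nabla h(u)\cdot m).$$
The closed moment system is
$$\partial_tu+\nabla_x\cdot\langle v\otimes m\,f_u\rangle=\sigma\big\langle m(\langle f_u\rangle-f_u)\big\rangle. \tag{2}$$
Set
$$\beta=\nabla G(w),\qquad \Lambda(\beta)=\log\langle e^{\beta\cdot m_\#}\rangle,\qquad \psi=G^*-\Lambda,$$
where $G^*$ is the convex conjugate. We call ψ the *penalty*. Since $\partial_\rho h=\log\rho-G^*(\beta)$,
$$f_u=e^{-\psi(\beta)}\tilde f_u,\qquad \tilde f_u=\rho\,e^{\beta\cdot m_\#-\Lambda(\beta)},\qquad \langle f_u\rangle=\rho\,e^{-\psi(\beta)}. \tag{3}$$
The M$_N$ method corresponds to $\psi=0$. Its entropy $\Lambda^*$ is finite only on realizable moments.

**Definition 2.** For $0<\gamma\le1$, a penalty $\psi\in C^2(\mathbb R^n)$ is *γ-admissible* if $\psi(0)=0$, $\nabla\psi(0)=0$ and $\nabla^2\psi\succeq\gamma I$. Its closure is generated by $G=(\Lambda+\psi)^*$.

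Such a function $G$ is nonnegative and superlinear, and $0\prec\nabla^2G\preceq\gamma^{-1}I$. The system (2) is then symmetrizable hyperbolic and dissipates $h$ [1, 11]. The optimality condition $w=\nabla\Lambda(\beta)+\nabla\psi(\beta)$ gives
$$u=\langle m\tilde f_u\rangle+\rho\,[0,\nabla\psi(\beta)],\qquad |j|\le\rho+\rho|\nabla\psi(\beta)|/\sqrt3, \tag{4}$$
and
$$G(w)=D(\beta)+\Pi(\beta),\qquad D=\beta\cdot\nabla\Lambda-\Lambda\ge0,\qquad \Pi=\beta\cdot\nabla\psi-\psi\ge0 .$$

The *partially regularized closure* of [13] is the case
$$\psi(\beta)=\Pi(\beta)=\tfrac\gamma2|\beta|^2. \tag{5}$$
That paper integrates with surface measure, so our γ equals $\sqrt{4\pi}$ times the parameter used there.

### 2.3 Weak and entropy solutions

Let $\mathcal U=\{\rho>0\}\cup\{0\}$, with $f_0=0$ and $h(0)=0$. We abbreviate $f=f_u$ and $\psi=\psi(\beta)$.

**Definition 3.** A *weak solution* is a $\mathcal U$-valued function $u\in L^\infty_{\rm loc}([0,\infty);L^1)$ that satisfies (2) and the initial condition in distributions. It is an *entropy solution* if also
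$$\int h(u(t))\,dx\le\int h(u^{\rm in})\,dx\qquad\text{for almost every }t.$$

We include measure-valued solutions [5]. For these, $u$ depends on an auxiliary variable $\omega\in(0,1)$, test functions do not, and $dx$ is read as $dx\,d\omega$. All proofs apply unchanged. Every solution below issues from a δ-pulse.

For a bounded Lipschitz function $\zeta(t,x)$ and a bounded Lipschitz vector field $a(x)$, mollification and cutoff in (2) give
$$\begin{aligned}
\frac d{dt}\int\zeta\rho\,dx&=\int\big(\partial_t\zeta\,\rho+\nabla\zeta\cdot\langle vf\rangle\big)\,dx,\\
\frac d{dt}\int a\cdot j\,dx&=\int\big(\langle(v^\top\nabla a\,v)f\rangle-\sigma a\cdot\langle vf\rangle\big)\,dx .
\end{aligned}\tag{6}$$
We use the continuous representatives of these linear functionals. Statements involving other functionals hold for almost every time.

The *mean radius* is $\bar r(t)=\int r\rho\,dx$, and the *mean speed* is $\bar r(t)/t$.

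**Lemma 1.** *Let $u$ be a weak solution with $\langle f\rangle\le S\rho$. Then the first identity in (6) holds for all Lipschitz ζ, and*
$$\int\rho\,dx=1,\qquad \int(r-St)_+\,\rho\,dx\le\delta,\qquad |\bar r'(t)|\le\int\langle f\rangle\,dx. \tag{7}$$
*For a γ-admissible penalty one can take $S=1$, and entropy solutions satisfy*
$$\int\rho\,(D+\Pi)\,dx\le C\log(2+t/\delta). \tag{8}$$

*Proof.* See A.1.

**Lemma 2.** *For every γ-admissible penalty and every δ-pulse, a global measure-valued entropy solution exists. It is a subsequential limit of the semi-discrete upwind kinetic scheme.*

*Proof.* See A.2.

### 2.4 Error of the front

For $d=3$ and $\sigma=0$, the kinetic solution approaches an outgoing front at $r=t$. We measure errors in the position and direction of this front by
$$\mathcal E(t)=\int\Big(\big|1-\tfrac rt\big|\,\rho+|\rho-j_r|\Big)\,dx .$$

**Lemma 3.** *Let $d=3$, $\sigma=0$ and $\langle f\rangle\le\rho$. Suppose a weak solution satisfies*
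$$\int(\rho-\langle f\rangle)\,dx\le\varepsilon,\qquad \int(|j|-\rho)_+\,dx\le\varepsilon\qquad\text{on }[0,t].$$
*Then $\mathcal E(t)\le15(\delta/t+\varepsilon)$.*

*Proof.* See A.3.

The proof uses only (6) and (7). It applies with $\varepsilon=0$ to the kinetic solution and to every weak solution of the M$_N$ system. Thus $\mathcal E(t)\le15\delta/t$ for both, and the point source errors found below are caused by the change of entropy alone.

## 3 Production of radial momentum

This section contains the estimates common to all our results. Section 3.1 bounds the concentration of the ansatz from both sides, and Section 3.2 derives the momentum inequality.

### 3.1 Concentration of the ansatz

**Lemma 4.** *For every $\beta\in\mathbb R^n$ and every unit vector $\xi\in\mathbb R^3$,*
$$\big\langle(\xi\cdot v)^2e^{\beta\cdot m_\#}\big\rangle\ge\frac c{1+|\beta|}\big\langle e^{\beta\cdot m_\#}\big\rangle,\qquad D(\beta)\ge c\log(1+|\beta|)-C. \tag{9}$$

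*Proof.* See B.1.

### 3.2 A Morawetz inequality

For $R\ge0$, define
$$W_R(T)=\int_0^T\!\!\int_{r>R}\frac{\langle f\rangle}{r\,(1+|\beta|)}\,dx\,dt .$$

**Lemma 5.** *Every weak solution with $\langle f\rangle\le S\rho$ satisfies*
$$c\,W_R(T)\le\int(j_r-\rho)_+(T,x)\,dx+b+\sigma ST \tag{10}$$
*with $b=2$. If $d=3$ and $R>0$, the inequality also holds with $b=2\delta^2/R^2$.*

*Proof.* See B.2.

For a front with bounded multipliers moving at unit speed, $W_R(T)$ grows like $\log T$. The M$_N$ method avoids this growth by letting $|\beta|\to\infty$ at no cost in flux. By (3), a regularized closure loses its flux when it does the same.

## 4 Propagation in the partially regularized closure

Throughout this section the penalty is (5). We write $\tau=\log(T/\delta)$ here and below. For $R\ge\delta$ and $t\ge R$, define
$$A(T)=\int_0^T\!\!\int_{r>R}\frac{\rho\,e^{-\psi}}{r\sqrt{1+\psi}}\,dx\,dt,\qquad \ell(t,x)=1+\log_+\frac{2t}{\max(r,R)} .$$
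The following lemma converts the momentum inequality into information about the location of the mass.

**Lemma 6.** *Let $T\ge R\ge\delta$, and let $b$ be as in Lemma 5. Every weak solution satisfies*
$$A(T)\le\frac C{\sqrt\gamma}\Big(b+\sigma T+\int(|j|-\rho)_+(T,x)\,dx\Big),\qquad (|j|-\rho)_+\le\rho\sqrt{\gamma\psi}, \tag{11}$$
$$\int\rho(T,x)\log_+\frac rR\,dx\le2+A(T)\sqrt{1+\log(T/R)}, \tag{12}$$
$$\int_R^T\!\!\int_{r<2t}\frac\rho{\sqrt\ell}\,dx\,\frac{dt}t\le2A(T)+4\sqrt{1+\log(2T/R)}. \tag{13}$$

*Proof.* See C.1.

### 4.1 Point source

Set $t_*=\delta\gamma^{-1/4}$ and $\tau_*=\log(T/t_*)$.

**Theorem 1.** *Let $d=3$, and let $u$ be an entropy solution of the partially regularized system. In (a) and (b), assume $T\ge Ct_*$ and $\sigma T\le\sqrt\gamma$.*

*(a) The mean speed satisfies*
$$\int_{t_*}^T\frac{\bar r(t)}t\,\frac{dt}t\le C\sqrt\tau. \tag{14}$$
*Moreover, for every $\theta\in[0,1]$,*
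$$\int_{t_*}^T\Big(\int_{r>t_*^\theta t^{1-\theta}}\rho\,dx\Big)\frac{dt}t\le C\sqrt{\tau(1+\theta\tau)}. \tag{15}$$

*(b) At every such time $T$, we have $\bar r(T)\le(1-c\,\tau_*/\tau)\,T$.*

*(c) Conversely, if $\sigma=0$, $\gamma\le1/2$ and $t\ge2\delta$, then*
$$\mathcal E(t)\le C\Big(\frac\delta t+\frac{\log(t/\delta)}{\log(1/\gamma)}\Big).$$

*Proof.* See C.2.

For the kinetic solution without scattering, the left side of (14) is $\tau_*+O(1)$. Taking $\tau_*=\log^{2/3}(1/\gamma)$ shows that, as γ → 0, the averaged speed of the closure already tends to zero at $T=\delta\gamma^{-1/4-o(1)}$.

By (15), the loss is a power of $t$ for most of the mass. In long logarithmic time averages with $\sigma=0$, at most a fraction $C\sqrt\theta$ lies beyond $t_*^\theta t^{1-\theta}$.

**Corollary 1.** *Let $d=3$ and $\sigma=0$. For every entropy solution there is a set of times of logarithmic density one along which*
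$$\bar r(t)/t\to0,\qquad \|\rho(t)-\rho^{\rm kin}(t)\|_{L^1}\to2,$$
*where $\rho^{\rm kin}$ is the density of the solution of (1).*

*Proof.* By (14), the nonnegative function $\bar r(t)/t$ has vanishing Cesàro mean in the variable $\log t$. Hence it tends to zero along a set of density one in that variable. Along this set, the mass of ρ in $\{r>t/2\}$ tends to zero. The kinetic mass there tends to one by Lemma 3. ∎

### 4.2 Line source

The line source benchmark has a fixed scattering rate and uses a narrow pulse to approximate a Dirac mass. The relevant limit is δ → 0.

**Theorem 2.** *Let $d=2$, $\sigma\ge0$ and $T\ge2\delta$. Every entropy solution of the partially regularized system satisfies*
$$\frac1\tau\int_\delta^T\frac{\bar r(t)}t\,\frac{dt}t\le\frac C{\sqrt\tau}+\frac{C(1+\sigma T)}{\tau\sqrt\gamma}.$$
*Every weak solution satisfies*
$$\int_{r>\sqrt{\delta T}}\rho(T,x)\,dx\le C\,\frac{1+\sigma T+\|j(T)\|_{L^1}}{\sqrt{\gamma\tau}} .$$

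*Proof.* See C.3.

Fix γ, σ and $N$, and take any sequence δ → 0. For almost every $T$, if $\|j(T)\|_{L^1}$ stays bounded, then $\rho(T)$ converges weakly to the Dirac mass at the origin. For the kinetic solution, $\|j(T)\|_{L^1}\le1$ and the particles leave the line.

### 4.3 An explicit stationary solution

The scale $t_*$ also appears in a smooth exact solution of infinite mass. Let $d=3$, $\sigma=0$, $N\ge2$ and
$$f=\exp\big(-|x\times v|^2/\delta^2\big)=\exp\big(-r^2(1-\mu^2)/\delta^2\big).$$
Then $v\cdot\nabla_xf=0$, so the state $u$ with $f_u=f$ is a stationary solution of (2). The variance of $\mu^2$ on the sphere is $4/45$, which gives $|\beta|^2=4r^4/(45\delta^4)$. By (3),
$$\rho=\langle f\rangle\exp\Big(\tfrac2{45}(r/t_*)^4\Big).$$
The kinetic density $\langle f\rangle$ decays like $r^{-2}$. The regularized density is close to it for $r\ll t_*$ and grows superexponentially as $r\to\infty$.

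## 5 Neural network-based closures and optimal regularization

A trained network approximates the regularized entropy only on its training set and may extrapolate differently. Section 5.1 shows that no extrapolation removes the obstruction. Section 5.2 determines how long it can be delayed.

### 5.1 Arbitrary convex surrogates

**Theorem 3.** *Let $d\in\{2,3\}$, and let $G:\mathbb R^n\to\mathbb R$ be convex and differentiable. For each $\kappa>0$ there is a constant $C_\kappa$, depending only on κ, $G$ and $N$, such that every weak solution satisfies*
$$\int_\delta^T\Big(\frac{\bar r(t)}t+\int\langle f\rangle\,dx\Big)\frac{dt}t\le\kappa\tau+C_\kappa\big(1+\sigma T+\|j(T)\|_{L^1}\big) \tag{16}$$
*for $T\ge\delta$. In particular, if $\sigma=0$, then:*

*(a) $\liminf_{t\to\infty}\bar r(t)/t>0$ implies that $\|j(T)\|_{L^1}$ grows at least like a positive multiple of $\log T$;*

*(b) no global weak solution has essentially bounded normalized moments $w$.*

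*Proof.* See D.1.

The theorem covers input convex neural networks [3] with differentiable activations, regardless of their size or training data. We make no existence claim for general $G$.

### 5.2 The optimal regularization error

Let $d=3$ and $\sigma=0$. To exclude the initial layer, we measure the error by
$$\mathcal E_T=\operatorname*{ess\,sup}_{\sqrt{\delta T}\le t\le T}\mathcal E(t).$$

**Lemma 7.** *Let $G$ be convex and differentiable with $\psi\ge0$, and let $\tau\ge C$. If a weak solution has $\mathcal E_T\le\varepsilon$ for some $\varepsilon\in(0,1/24]$, then*
$$\varepsilon+\frac\delta T\ge\frac{c\,\tau}{1+M_\varepsilon},\qquad M_\varepsilon=\sup\{|\beta|:\psi(\beta)\le24\varepsilon\}.$$

*Proof.* See D.2.

**Theorem 4.** *Let $d=3$, $\sigma=0$ and $T/\delta\ge\max\{C,1/\gamma\}$.*

*(a) For every γ-admissible penalty, every weak solution satisfies*
$$\mathcal E_T\ge c\min\{1,(\gamma\tau^2)^{1/3}\}.$$

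*(b) For the γ-admissible penalty*
$$\psi(\beta)=\tfrac\gamma2|\beta|^2+\tfrac13(|\beta|-M)_+^3,\qquad M=(\tau/\gamma)^{1/3}, \tag{17}$$
*every entropy solution satisfies $\mathcal E_T\le C(\gamma\tau^2)^{1/3}$.*

*(c) Suppose only that $G$ is convex, $0\le G\le\Lambda^*$, and $\nabla G$ is $\gamma^{-1}$-Lipschitz. If a weak solution has $\mathcal E_T\le1/24$, then $\tau\le C\sqrt{\log(2/\gamma)/\gamma}$.*

*Proof.* See D.3.

To compare the penalties, fix a small tolerance ε and let γ → 0. By Theorem 1, the penalty (5) achieves $\mathcal E_T\le\varepsilon$ at $T/\delta=\gamma^{-c\varepsilon}$ and fails beyond $C\gamma^{-1/4-C\varepsilon}$. The penalty (17) achieves it at
$$T/\delta=\exp\big(c\,\varepsilon^{3/2}\gamma^{-1/2}\big).$$
By (a), this range is optimal up to the constant in the exponent. By (c), passing to the wider class of entropies with the same Hessian bound gains at most a factor of order $\sqrt{\log(1/\gamma)}$ in the exponent.

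The penalties (5) and (17) agree for $|\beta|\le M$. The added term raises the entropy cost of excess momentum, so that (8) confines large multipliers to a small fraction of the mass.

## 6 Summary and conclusion

We have shown that hyperbolicity, entropy dissipation and consistency for bounded multipliers do not ensure that a closure propagates radiation at the correct speed. For a point source without scattering, the partially regularized closure stalls in logarithmic time average at every order. Other finite convex surrogates can avoid this only by violating the flux limit without bound. An explicit change of the penalty delays the failure exponentially and attains the optimal error among γ-admissible penalties.

We have not proved that the mean speed tends to zero along all times. At every large time, Theorem 1(b) gives only a fixed deficit. Our constants depend on $N$ and have not been optimized. The results do not cover slab geometry or a uniform radiation background, and they do not contradict the simulations in [13], which use moderate values of $T/\delta$.

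## A Additional material to Section 2

### A.1 Proof of Lemma 1

Taking $\zeta=1$ in (6) gives conservation of mass. For $\zeta=\min\{(r-St)_+,L\}$, the right side of (6) is nonpositive, because $\langle\mu f\rangle\le S\rho$. Since $\int r\rho^{\rm in}dx\le\delta$, letting $L\to\infty$ gives the second statement in (7).

The first spatial moment of ρ is therefore locally bounded in time. Truncation extends the first identity in (6) to all Lipschitz ζ. Taking $\zeta=r$ completes the proof of (7).

For an admissible penalty, $\psi\ge0$. Hence $S=1$ is allowed and $G\le\Lambda^*$. Jensen's inequality gives $h(u^{\rm in})\le\langle\eta(f^{\rm in})\rangle$, so
$$\int h(u^{\rm in})\,dx\le\log(K\delta^{-d}).$$
Apply Young's inequality
$$\eta(\rho)\ge y\rho-e^y \tag{18}$$
with $y=-d\log(t+\delta)-r/(t+\delta)$. Since $\bar r\le t+\delta$, the negative part of $\eta(\rho)$ is integrable and
$$\int\eta(\rho)\,dx\ge-d\log(t+\delta)-C.$$
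Subtracting this from the entropy inequality proves (8). ∎

### A.2 Proof of Lemma 2

Divide the periodic box $[-k,k)^d$ into cubes of side $1/k$. Start from the cell averages of $(1-k^{-1})u^{\rm in}+k^{-1}[e^{-r},0]$, and solve
$$\dot u_i=k\sum_{l=1}^d\big\langle m|v_l|(f_{i-\operatorname{sgn}(v_l)e_l}-f_i)\big\rangle+\sigma\big\langle m(\langle f_i\rangle-f_i)\big\rangle,\qquad f_i=f_{u_i}.$$
The right side is $C^1$ while all $\rho_i>0$. Mass is conserved, $\dot\rho_i\ge-dk\rho_i$, and $|\dot u_i|$ is bounded for fixed $k$. The solution is therefore global. Let $u^k$ be its piecewise constant extension, set to zero outside the box.

We have $\nabla h(u_i)\cdot m=\log f_i$, together with
$$(f_{i'}-f_i)\log f_i\le\eta(f_{i'})-\eta(f_i),\qquad \big\langle(\langle f_i\rangle-f_i)\log f_i\big\rangle\le0.$$
Summing over cells shows that $\int h(u^k)\,dx$ is nonincreasing. By convexity, its initial value is at most $\int h(u^{\rm in})\,dx+o(1)$. Here $h(u^{\rm in})\in L^1$ by A.1.

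Since $r$ is 1-Lipschitz on the periodic box, $\int r\rho^kdx\le C(1+\delta+t)$. Inequality (18) with $y=-\sqrt r$ shows that the negative parts of $\eta(\rho^k)$ and $h(u^k)$ are bounded in $L^1$. Their spatial tails are uniformly small on bounded time intervals. In particular, $\int\rho^kG\,dx$ is locally bounded in time. So is $\|u^k\|_{L^1}$, because $|w|\le G(w)+C_G$ for some constant $C_G$.

Extend $h$ by $+\infty$ outside $\mathcal U$. Since $G$ is nonnegative and superlinear, $h$ is lower semicontinuous and superlinear. Thus $(u^k)$ is locally uniformly integrable, and a subsequence generates a Young measure [4].

The map $u\mapsto f_u\in L^1(\mathbb S^2)$ extends continuously by zero to $\{\rho=0\}$ and satisfies $\langle f_u\rangle\le\rho$. Hence the fluxes and collision terms converge weakly in $L^1_{\rm loc}$ to their Young measure averages. Summation by parts gives (2) and the initial condition.

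Lower semicontinuity on bounded space-time sets, combined with the tail estimate, gives the entropy inequality for almost every time. This also forces the Young measure to be concentrated on $\mathcal U$. ∎

### A.3 Proof of Lemma 3

Fix $t$, and set $q=\min(r,2t)$, $a=qx/r$ and $z=(|j|-\rho)_+$. Then $v^\top\nabla a\,v$ equals one for $r<2t$ and is nonnegative elsewhere. By (7), the mass beyond $2t$ is at most $\delta/t$ throughout $[0,t]$. Hence (6) gives, at time $t$,
$$\int qj_r\,dx\ge t-2\delta-\varepsilon t .$$
Since $j_r\le\rho+z$, it follows that $\bar r\ge t-2\delta-3\varepsilon t$. Therefore
$$\int|t-r|\rho\,dx=t-\bar r+2\int(r-t)_+\rho\,dx\le4\delta+3\varepsilon t .$$

Let $B=\rho+z-j_r$, so that $0\le B\le2\rho+2z$. Using $\bar r\le t+\delta$, we obtain $\int qB\,dx\le3\delta+3\varepsilon t$. The inequality $t\le q+(t-r)_+$ then gives
$$t\int B\,dx\le\int\big(qB+2|t-r|\rho+2tz\big)\,dx\le11\delta+11\varepsilon t .$$
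The claim follows from $|\rho-j_r|\le B+z$. ∎

## B Additional material to Section 3

### B.1 Proof of Lemma 4

*Angular width.* Use the height $z=\xi\cdot v$ and the azimuth about ξ as coordinates. The measure on the sphere is uniform in these coordinates. For fixed azimuth, $p(z)=\beta\cdot m_\#$ satisfies $|p''|\le C|\beta|$ on $[-\frac12,\frac12]$.

Let $\lambda=16+C|\beta|$ and $s=\lambda^{-1/2}$. The function $g(z)=\exp(p(z)+\lambda z^2/2)$ is convex on $[-2s,2s]$. Thus $g(z)+g(-z)$ is nondecreasing on $[0,2s]$, and
$$\int_{|z|<s}e^p\,dz\le\int_{|z|<s}g\,dz\le\int_{s<|z|<2s}g\,dz\le e^2\int_{s<|z|<2s}e^p\,dz .$$
At least a fraction $(1+e^2)^{-1}$ of the mass of $e^p$ therefore has $z^2\ge1/\lambda$. Integrating in the azimuth proves the first inequality.

*Entropy growth.* Since $D\ge0$, we may assume $B:=|\beta|\ge1$. Let $P=\max_v\beta\cdot m_\#$ and $q=P-\beta\cdot m_\#\ge0$. Orthonormality gives $\max q\ge B$. The function $q$ has a zero and is $CB$-Lipschitz, so $\langle e^{-q}\rangle\ge cB^{-2}$. Consequently,
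$$P-2\log B-C\le\Lambda(\beta)\le P. \tag{19}$$
For $g=e^{-q}/\langle e^{-q}\rangle$ we have
$$0\le D=\langle g\log g\rangle=-\langle qg\rangle-\log\langle e^{-q}\rangle,$$
and hence $\langle qg\rangle\le2\log B+C$.

On a great circle through a maximum point, $q$ is a trigonometric polynomial of degree at most $N$. Factor it over $\mathbb C$ and use
$$|e^{i\theta}-z|\ge(1+|z|)\,\big|\sin\tfrac12(\theta-\arg z)\big| .$$
This gives $q(\theta)\ge B\prod_k|\sin\frac12(\theta-\theta_k)|$, with at most $2N$ factors. Integrating in polar coordinates about the maximum point yields
$$\langle\mathbf 1_{q<\lambda B}\rangle\le C\lambda^{1/(2N)},\qquad 0<\lambda\le1.$$
With $\lambda=B^{-1/4}$, we obtain
$$\langle e^{-q/\sqrt B}\rangle\le CB^{-1/(8N)}+e^{-B^{1/4}}\le CB^{-1/(8N)}.$$
Jensen's inequality now gives
$$D\ge-\frac{\langle qg\rangle}{\sqrt B}-\log\langle e^{-q/\sqrt B}\rangle\ge\frac{\log B}{8N}-C. \qquad∎$$

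### B.2 Proof of Lemma 5

Let $R>0$ and take $a=x/\max(r,R)$ in (6). For $r<R$, we have $v^\top\nabla a\,v\ge0$. For $r>R$, we have $v^\top\nabla a\,v\ge(\xi\cdot v)^2/r$ for any unit vector $\xi\in\mathbb R^d$ orthogonal to $x$. By (9), the transport term contributes at least $cW_R(T)$.

The scattering term contributes at least $-\sigma ST$. Initially $\int a\cdot j\,dx\ge-1$, and at time $T$ we have $a\cdot j\le\rho+(j_r-\rho)_+$. This proves (10) with $b=2$. Monotone convergence gives the case $R=0$.

For $d=3$, let $\chi=\min(1,r^2/R^2)$. Add the two identities in (6) with $\zeta=-\chi$ and $a=\chi x/r$. Since $v\cdot\nabla\mu=(1-\mu^2)/r$,
$$v\cdot\nabla\big(\chi(\mu-1)\big)=\begin{cases}r(1-\mu)^2/R^2,&r<R,\\(1-\mu^2)/r,&r>R.\end{cases}$$
The transport and scattering terms obey the same bounds as before. The quantity $\int\chi(j_r-\rho)\,dx$ is at least $-2\delta^2/R^2$ initially and at most $\int(j_r-\rho)_+dx$ at time $T$. ∎

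## C Additional material to Section 4

### C.1 Proof of Lemma 6

Since $\gamma\le1$,
$$1+|\beta|\le\gamma^{-1/2}\big(1+\sqrt{2\psi}\big)\le\sqrt{3/\gamma}\,\sqrt{1+\psi}.$$
Hence $A\le\sqrt{3/\gamma}\,W_R$, and Lemma 5 gives the first inequality in (11). The second follows from (4) and $|\nabla\psi|=\sqrt{2\gamma\psi}$.

For (12), take $\zeta=\log_+(r/R)$ in (6). The initial value is at most $\delta/R\le1$. The increase up to time $T$ is at most
$$\int_0^T\!\!\int_{r>R}\frac{\rho\,e^{-\psi}}r\,dx\,dt .$$
Where $\psi>\log(T/R)$, the integrand is at most $\rho/T$, so these states contribute at most one. The remaining states contribute at most $A(T)\sqrt{1+\log(T/R)}$.

For (13), take $\zeta=2\sqrt\ell$ on $[R,T]$. Then
$$\frac d{dt}\int2\rho\sqrt\ell\,dx=\frac1t\int_{r<2t}\frac\rho{\sqrt\ell}\,dx-\int_{R<r<2t}\frac{\langle\mu f\rangle}{r\sqrt\ell}\,dx .$$
At each point with $R<r<2t$, either $1+\psi\le\ell$ or $e^{-\psi}\le e^{1-\ell}=r/(2t)$. In both cases,
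$$\frac{\langle\mu f\rangle}{r\sqrt\ell}\le\frac{\rho\,e^{-\psi}}{r\sqrt{1+\psi}}+\frac\rho{2t\sqrt\ell}.$$
It follows that
$$\frac1{2t}\int_{r<2t}\frac\rho{\sqrt\ell}\,dx\le A'(t)+\frac d{dt}\int2\rho\sqrt\ell\,dx .$$
Integrate over $[R,T]$ and use $\ell\le1+\log(2T/R)$. ∎

### C.2 Proof of Theorem 1

Take $R=t_*$, so that $b=2\sqrt\gamma$ is allowed in Lemma 5. Under the assumptions of (a) and (b), estimates (11) and (8) give
$$A(t)\le C\Big(1+\int\rho\sqrt\psi\,dx\Big),\qquad \int\rho\psi\,dx\le C\tau,\qquad t_*\le t\le T. \tag{20}$$

(a) By the Cauchy–Schwarz inequality and continuity of $A$, we have $A(T)\le C\sqrt\tau$. Thus the left side of (13) is at most $C\sqrt\tau$.

On $\{r<2t\}$ we have $r/t\le2e^{1-\ell}\le2/\sqrt\ell$. On its complement, (7) gives
$$\int_{r\ge2t}r\rho\,dx\le2\delta,\qquad \int_{r\ge2t}\rho\,dx\le\delta/t.$$
Since $\int_{t_*}^\infty\delta t^{-2}dt\le1$, this proves (14). On $\{r>t_*^\theta t^{1-\theta}\}$ we have $\ell\le2+\theta\tau$, and (15) follows in the same way.

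(b) If $\bar r(T)\le7T/8$, the claim holds because $\tau_*\le\tau$. Otherwise $|\bar r'|\le1$ implies $\bar r(t)\ge3t/4$ for $t\in[T/2,T]$. From
$$r\le\tfrac t2+\tfrac t2\mathbf 1_{r>t/2}+(r-t)_+$$
and (7), the mass in $\{r>t/2\}$ is at least $\frac12-2\delta/t\ge\frac14$.

The left side of (12) at time $t$ is therefore at least $\frac14(\tau_*-\log4)$. Once $T/t_*$ exceeds a sufficiently large constant, (12) gives $A(t)\ge c\sqrt{\tau_*}$. Then (20) gives $\int\rho\sqrt\psi\,dx\ge c\sqrt{\tau_*}$.

Since $\psi\le(1+\psi)(1-e^{-\psi})$, the Cauchy–Schwarz inequality yields
$$c\,\tau_*\le\int\rho(1+\psi)\,dx\int\rho(1-e^{-\psi})\,dx\le C\tau\Big(1-\int\langle f\rangle\,dx\Big).$$
By (7), $\bar r'\le1-c\tau_*/\tau$ almost everywhere on $[T/2,T]$. Hence
$$\frac{\bar r(T)}T\le1+e^{-\tau}-\frac{c\,\tau_*}{2\tau}.$$
The term $e^{-\tau}$ is absorbed because $\tau\ge\tau_*$ and $\tau_*$ is large.

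(c) Let $L=\log(2+t/\delta)$. By (8) and (9), $\int\rho\log(1+|\beta|)\,dx\le CL$ on $[0,t]$. The mass with $|\beta|>\gamma^{-1/4}$ is thus at most $CL/\log(1/\gamma)$. Elsewhere $1-e^{-\psi}\le\sqrt\gamma$.

In addition, (11) and (8) give $\int(|j|-\rho)_+dx\le C\sqrt{\gamma L}$. Lemma 3 therefore applies with $\varepsilon=CL/\log(1/\gamma)$. ∎

### C.3 Proof of Theorem 2

Take $R=\delta$ and $b=2$. For an entropy solution, (11) and (8) give
$$A(T)\le C\big(\sqrt\tau+\gamma^{-1/2}(1+\sigma T)\big).$$
The first assertion follows from (13), exactly as (14) did.

For a weak solution, (11) gives $A(T)\le C\gamma^{-1/2}(1+\sigma T+\|j(T)\|_{L^1})$. The left side of (12) is at least $\tau/2$ times the mass in $\{r>\sqrt{\delta T}\}$. Divide by $\tau/2$ and use $\tau\ge\log2$. ∎

## D Additional material to Section 5

### D.1 Proof of Theorem 3

Let $L=1+\max_v|m_\#|$ and $C_G=\max_{|w|\le L}|G(w)|$. Then $G^*(\beta)\ge L|\beta|-C_G$ and $\Lambda(\beta)\le(L-1)|\beta|$, so
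$$\psi(\beta)\ge|\beta|-C_G .$$
Thus $\langle f\rangle\le S\rho$ with $S=e^{C_G}$. Moreover, there is $M<\infty$, depending on κ and $G$, such that $\langle f\rangle\le\kappa\rho/2$ whenever $|\beta|>M$.

Let $V(t)=\int\langle f\rangle\,dx$. Consider separately the states with $|\beta|>M$, those with $r>2St$, and the rest. Using (7), we find
$$V(t)\le\frac\kappa2+\frac\delta t+2St(1+M)\,W_0'(t).$$
Integration by parts and (7) also give
$$\int_\delta^T\frac{\bar r(t)}{t^2}\,dt\le1+S+\int_\delta^TV(t)\,\frac{dt}t .$$
These two inequalities and Lemma 5 with $R=0$ prove (16).

For (a), choose κ smaller than $\liminf\bar r(t)/t$. For (b), suppose that $w$ is essentially bounded. Then $\|j\|_{L^1}$ is bounded. The quantity $\psi=\beta\cdot w-G(w)-\Lambda(\beta)$ is continuous in $w$, so it is bounded as well. Hence $V\ge V_0$ for some $V_0>0$. This contradicts (16) with $\kappa=V_0/2$ as $T\to\infty$. ∎

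### D.2 Proof of Lemma 7

Let $R=\sqrt{\delta T}$, and consider an interval $[t,2t]\subset[2R,T/2]$. By continuity, $|\bar r(s)-s|\le\varepsilon s$ for every $s\in[R,T]$. Hence (7) gives
$$\int_t^{2t}\!\!\int\rho(1-e^{-\psi})\,dx\,ds\le t-\bar r(2t)+\bar r(t)\le3\varepsilon t .$$

On this interval, the measure $\rho\,dx\,ds$ has total mass $t$. Where $\psi>24\varepsilon$ we have $1-e^{-\psi}\ge12\varepsilon$, so that set has mass at most $t/4$. The set where $|1-r/s|\ge1/2$ has mass at most $2\varepsilon t\le t/4$.

On the remaining set, which has mass at least $t/2$,
$$R<r<3t,\qquad e^{-\psi}\ge e^{-1},\qquad |\beta|\le M_\varepsilon .$$
Therefore
$$W_R(2t)-W_R(t)\ge\frac1{6e(1+M_\varepsilon)}.$$
For $\tau\ge C$, there are at least $c\tau$ such intervals with disjoint interiors. Apply Lemma 5 with $b=2\delta/T$ at a time in $[T/2,T]$ at which $\int(j_r-\rho)_+dx\le\varepsilon$. ∎

### D.3 Proof of Theorem 4

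(a) We may assume $\mathcal E_T\le1/24$. Set $\varepsilon=\max\{\mathcal E_T,\gamma/24\}$. Admissibility gives $\psi\ge\gamma|\beta|^2/2$, so $1+M_\varepsilon\le12\sqrt{\varepsilon/\gamma}$. Also $\delta/T\le\gamma\le24\varepsilon$. Lemma 7 yields
$$\varepsilon^{3/2}\ge c\,\tau\sqrt\gamma,\qquad\text{that is,}\qquad \varepsilon\ge c(\gamma\tau^2)^{1/3}.$$
For $\tau\ge C$, the last quantity exceeds $\gamma/24$. Hence $\varepsilon=\mathcal E_T$.

(b) We have $M\ge1$, and the added term in (17) is convex and $C^2$. With $s=(|\beta|-M)_+$,
$$\Pi=\tfrac\gamma2|\beta|^2+(M+s)s^2-\tfrac13s^3\ge Ms^2 .$$
By (8), $\int\rho s^2dx\le C\tau/M$ on $[0,T]$. Furthermore,
$$|\nabla\psi|\le\gamma(M+s)+s^2\le2\gamma M^2+2s^2,\qquad 1-e^{-\psi}\le2\gamma M^2+s^2 .$$
The last inequality follows from $1-e^{-\psi}\le\psi$ when $s\le1$, and from $1-e^{-\psi}\le1$ otherwise.

By (3) and (4), Lemma 3 applies with
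$$\varepsilon=2\gamma M^2+C\tau/M\le C(\gamma\tau^2)^{1/3}.$$
Finally, $\delta/t\le\sqrt{\delta/T}\le\sqrt\gamma$ for $t\ge\sqrt{\delta T}$.

(c) The assumptions imply that $\psi\ge0$, that $G^*(0)\le0$, and that $G^*$ is γ-strongly convex. Therefore
$$G^*(\beta)\ge2G^*(\beta/2)+\tfrac\gamma4|\beta|^2\ge2\Lambda(\beta/2)+\tfrac\gamma4|\beta|^2 .$$
For $|\beta|\ge2$, estimate (19) gives $\psi(\beta)\ge\frac\gamma4|\beta|^2-4\log|\beta|-C$. Hence
$$M_{1/24}\le C\sqrt{\log(2/\gamma)/\gamma},$$
and Lemma 7 with $\varepsilon=1/24$ proves the claim. ∎
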